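\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\ISI}{\mathrm{ISI}}

\begin{document}

\hangindent=0.55\textwidth \hangafter=0
\noindent
{\small binding neuron, delayed feedback, line capacity, reverberation,
interspike interval distribution}
\vskip 2\baselineskip

\begin{center}
{\Large\bf BURSTS OF BINDING NEURON WITH\\[8pt] MANY IMPULSES IN THE FEEDBACK LINE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip \baselineskip

\hangindent=\parindent\hangafter=0\noindent
{\small A binding neuron with threshold $N\ge2$ and memory $\tau$ receives a Poisson stream of intensity $\lambda$, and also its own spikes through an excitatory line with delay $\Delta$. The line can hold $K$ impulses at once. We ask how the mean number $B$ of spikes in a burst depends on $K$. A burst lasts until an interspike interval (ISI) exceeds $\Delta$. For any fixed $N,\tau,\Delta$ and finite $K$ we prove that $\ln B=\lambda T_K+O(\ln\lambda)$ as $\lambda\to\infty$, and find $T_K$ explicitly. It is a staircase function of $K$, whose values are sums of whole numbers of delays and memory durations. For an unlimited line, $\ln B=\mu\log_N\mu+O(\mu)$, where $\mu=\lambda\Delta$. If the line is unlimited and $\Delta\le\tau$, then $B$ and the ISI distribution on $]0;\Delta]$, including its $\delta$-peak, are expressed exactly, for every threshold, through one series of Poisson variables. In that case $B$ is also found up to a factor $1+o(1)$, and its exponent has a term which oscillates in $\log_N\mu$.}
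\vskip \baselineskip

\section{Introduction}

A neuron which receives its own spikes with delay $\Delta$ keeps a record of its activity in the feedback line. The record is renewed as long as the neuron goes on firing, and is erased when the neuron stays silent for a time $\Delta$. The output stream thus splits into independent bursts, separated by interspike intervals (ISI) longer than $\Delta$. The size of a burst measures how long the loop reverberates.

For the binding neuron (BN) with threshold 2, Poisson input of intensity $\lambda$, and delay shorter than the memory $\tau$, the ISI distribution was found by Vidybida \cite{V08}, see also \cite{VK09}. It was extended to a class of threshold 2 models in \cite{SV}, and the output was shown to be non-Markov in \cite{V15}. The distribution in \cite{V08} has a curious feature: an ISI exceeds $\Delta$ with probability exactly $e^{-\lambda\Delta}$. One pause of length $\Delta$ in the input stops the reverberation, however intense it was. This is because the line in these works holds a single impulse.

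Several spikes in a loop have been considered for other models. Without noise they give coexisting periodic patterns \cite{Foss}. For a theta neuron with weak noise and long delay, Zheng and Pikovsky \cite{ZP} describe bursting by an idealized process in which each spike independently induces a follower. In the BN the returning impulses are not independent, since several impulses must cooperate to produce a spike.

Our question is the following: how much longer does the BN reverberate if its line holds $K$ impulses? We answer it at high input intensity for every threshold $N\ge2$, memory, delay and capacity. The exponential growth rate of the burst size turns out to be quantized. For $\Delta\le\tau$, a line with $N(N-1)$ places gives the same rate as no line at all, and each further step requires $N$ times as many places. With an unlimited line the growth is faster than exponential, and for $\Delta\le\tau$ the bursts can be described exactly at every threshold.

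\section{Methods}

\subsection{BN without feedback}

An impulse received at moment $u$ is stored during $[u;u+\tau[$. When the number of stored impulses reaches $N\ge2$, the BN fires and becomes empty. For $x>0$ put $m(x)=\lceil x/\tau\rceil-1$, so that $m(x)+m(x')\le m(x+x')$. We write
$$
m=m(\Delta),\qquad \mu=\lambda\Delta .
$$
Thus $m\tau<\Delta$, and $m=0$ means $\Delta\le\tau$. The next bound holds for impulses of any origin.

\begin{lemma}\label{count}
If the BN fires $y$ times in $]a;b[$, then it receives in $]a;b]$ at most $N(y+1)+(N-1)\,m(b-a)$ impulses. If it does not fire at $b$, the bound is smaller by one.
\end{lemma}

\begin{proof}
The firings cut $]a;b]$ into $y+1$ pieces. A piece of length $x$ splits into $m(x)+1$ half-open intervals of length at most $\tau$. Each of those contains at most $N-1$ non-triggering impulses. Sum over the pieces and add the $y$ or $y+1$ triggering impulses.
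\end{proof}

\subsection{Feedback line of capacity $K$}

Let $1\le K\le\infty$. An output spike enters the line if the line holds fewer than $K$ impulses, and is rejected otherwise. As in \cite{V08}, an impulse which leaves the line frees its place at once. An impulse spends time $\Delta$ in the line and then acts like an external one. Impulses of the external Poisson stream are called \emph{inputs}. With probability one no two impulses are received simultaneously. We denote by $L(t)$ and $V(t)$ the numbers of impulses in the line and in the BN just after moment $t$. The model of \cite{V08} has $K=1$.

A \emph{burst} is a maximal series of output spikes in which all ISIs are at most $\Delta$. It starts with its first spike and \emph{ends} $\Delta$ after its last spike. At the end the line is empty, so the next burst starts with empty BN and one fresh impulse in the line. Therefore bursts, together with the pauses after them, are independent and identically distributed.

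Let $B$ be the mean number of spikes in a burst, and $D$ its mean duration. If a burst has $y+1$ spikes and receives $x$ inputs, then $Ny\le x+y+1$. Together with Wald's identity this gives
\begin{equation}\label{BD}
D/\Delta\le B\le 2+\lambda D .
\end{equation}

\begin{lemma}\label{apriori}
For any $K\le\infty$ and $\tau\le\infty$, the current burst ends almost surely, whatever the initial state. Moreover, $B<\infty$, and $\ln B\le\mu\log_N\mu+O(\mu)$ as $\mu\to\infty$.
\end{lemma}

\begin{proof}
Let $M=L+V$. Let primes denote the values one period $\Delta$ later, and $\xi$ the number of inputs in that period. Then $NL'+V'\le M+\xi$ and $V'\le N-1$, whence
$$
M'-(N-1)\le\frac{M-(N-1)+\xi}{N}.
$$
So the conditional mean of $M'$ is at most $(M+\mu)/2+N$. This does not exceed $M-1$ if $M\ge A=\mu+2N+2$. Hence the set $\{M\le A\}$ is reached in at most $M$ periods on average.

From this set make a trial of $r+1$ periods, $r=\lceil\log_NA\rceil$. With probability $e^{-(r+1)\mu}$ it has no inputs. Then $M\le N-1$ after $r$ periods, the last period has no spikes, and the burst ends. The mean of $M$ after a trial is at most $A$, so a trial together with the return to the set takes at most $r+1+A$ periods on average. Thus $D/\Delta\le(r+1+A)e^{(r+1)\mu}$, and (\ref{BD}) applies.
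\end{proof}

By the law of large numbers, ISI durations have limiting frequencies. They form the stationary ISI distribution. Each burst is followed by one long ISI, so
\begin{equation}\label{tail}
\PP\{\ISI>\Delta\}=1/B .
\end{equation}

\subsection{Derivation outline}

In all asymptotic statements $\lambda\to\infty$ with $N,K,\tau,\Delta$ fixed. Positive constants $c,C$ may depend on these four parameters and change from line to line. Put
\begin{align}
Q(n,j)&=(N-1)(j+1)N^n+m\,(N^n-1),\label{Q}\\
T_K&=\min\{\,n\Delta+j\tau:\ n\ge1,\ 0\le j\le m,\ Q(n,j)\ge K\,\},\label{TK}
\end{align}
where $n$ and $j$ are integers.

\begin{theorem}\label{th1}
For any $N\ge2$, $\tau,\Delta>0$ and finite $K\ge1$,
$$
\ln B=\lambda T_K+O(\ln\mu).
$$
If $\Delta\le\tau$, then $T_K=\Delta\max\left(1,\left\lceil\log_N\frac{K}{N-1}\right\rceil\right)$.
\end{theorem}

At high intensity a burst can end only during a nearly complete pause in the input. In Sec.~\ref{s-low} we show that the pause must last at least $T_K$. A pause of about that length suffices if the impulses occupy special positions in the line. In Secs.~\ref{s-move} and \ref{s-end} we show that they diffuse into such positions with only polynomially small probability.

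For the unlimited line, let $\Pi_1,\Pi_2,\dots$ be independent Poisson counting processes of intensity $\lambda$, and
\begin{equation}\label{S}
S_t=\sum_{j\ge1}N^{-j}\,\Pi_j(t),\qquad S=S_\Delta .
\end{equation}
The law of $S$ is infinitely divisible with infinite L\'evy measure, and therefore has no atoms \cite[Theorem 27.4]{Sato}. Denote the fractional part of $S$ by $\langle S\rangle$. Define the integer $\kappa\ge0$ and the number $h$ by
\begin{equation}\label{kappa}
1-N^{-\kappa}<\langle S\rangle<1-N^{-\kappa-1},\qquad
h=\frac{\langle S\rangle-1+N^{-\kappa}}{N-1}.
\end{equation}

\begin{theorem}\label{th2}
Let $K=\infty$ and $\Delta\le\tau$. For any $N\ge2$ and $\lambda>0$,
\begin{align}
1/B=\PP\{\ISI>\Delta\}&=\PP\{S<1-1/N\},\label{exB}\\
\PP\{\ISI=\Delta\}&=\PP\{1-1/N<S<1\},\label{exd}\\
\PP\{\ISI\ge t\}&=\PP\{S_t+h\le1\},\qquad 0<t\le\Delta.\label{ext}
\end{align}
For $N=2$ the mean ISI is
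\begin{equation}\label{exW}
W=\frac1\lambda\left(1+\frac{\PP\{S<1/2\}}{e^{\lambda\tau}-1}\right).
\end{equation}
\end{theorem}

To evaluate (\ref{exB}) at large $\mu$, introduce
$$
\Psi(\theta)=\sum_{j\ge1}\left(1-e^{-\theta N^{-j}}\right)-\sum_{j\ge0}e^{-\theta N^j},\qquad\theta>0 .
$$
The derivative $\Psi'(\theta)=\sum_{j\in\mathbb Z}N^je^{-\theta N^j}$ decreases from $\infty$ to $0$. Let $\theta=\theta(\mu)$ be the root of $\mu\Psi'(\theta)=1-1/N$, and
\begin{equation}\label{Phi}
\Phi=\Psi(\theta)-\left(1-\frac1N\right)\frac{\theta}{\mu}-\log_N\mu,\qquad
\beta=-\theta^2\Psi''(\theta)>0 .
\end{equation}

\begin{theorem}\label{th3}
Let $K=\infty$ and $N\ge2$. For any $\tau,\Delta>0$ one has $\ln B=\mu\log_N\mu+O(\mu)$. If $\Delta\le\tau$, then
\begin{equation}\label{asym}
B=(1+o(1))\sqrt{2\pi\beta\mu}\;\exp\left(\mu\log_N\mu+\mu\Phi\right).
\end{equation}
Here $\Phi$ and $\beta$ are smooth functions of $\log_N\mu$ with period $1$, and $\Phi$ is not constant.
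\end{theorem}

Theorems \ref{th2} and \ref{th3} are proved in Secs.~\ref{s-exact} and \ref{s-asym}.

\section{Main calculation}

\subsection{Shortest time for emptying the line}\label{s-low}

In Secs.~\ref{s-low}--\ref{s-end} the capacity $K$ is finite.

\begin{lemma}\label{drain}
Let $K>Q(1,0)$. Suppose that a burst ends at moment $t$, the line is full at a moment $v<t$ of this burst, and no spike is rejected in $]v;t]$. Then $t-v>T_K$.
\end{lemma}

\begin{proof}
Write $t-v=n\Delta+x$ with integer $n\ge0$ and $x\in\,]0;\Delta]$. Put $j=m(x)\le m$, so that $t-v>n\Delta+j\tau$. It is enough to prove $K\le Q(n,j)$, because $Q(0,j)\le Q(1,0)$ then excludes $n=0$.

Define the \emph{excess} of an interval as the number of line impulses received in it minus $N$ times the number of spikes fired in it. Let $v_i=v+i\Delta$, and let $F_i$ be the excess of $]v_i;t]$. We claim that
\begin{equation}\label{F}
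F_i\le(N-1)\big((n-i)m+j+1\big),\qquad 0\le i\le n .
\end{equation}
The last spike of the burst is $s_0=t-\Delta$. For $i=n$ the interval has no spikes, and (\ref{F}) follows from Lemma \ref{count}.

Consider $i<n$, so that $v_i<s_0$. Define $s_{k+1}$ as the last spike in $]v_i;s_k-\Delta]$. If there is none, put $s_{k+1}=v_i$ and stop. These points cut $]v_i;t]$ into pieces. The piece $]s_0;t]$ has excess at most $(N-1)(m+1)$.

A line impulse received in $]s_{k+1};s_k]$ entered the line no later than $s_k-\Delta$, hence no later than $s_{k+1}$. So it is received in $]s_{k+1};b]$, where $b=\min(s_k,s_{k+1}+\Delta)$. If the piece $]s_{k+1};s_k]$ has $y$ spikes, then one of them is $s_k$, and $]s_{k+1};b[$ has at most $y-1$. By Lemma \ref{count} the excess of the piece is at most
$$
(N-1)\,m(b-s_{k+1})\le(N-1)m .
$$
All pieces but the leftmost have length at least $\Delta$, so there are at most $n-i$ of them. If there are exactly $n-i$, the leftmost piece has length at most $x$ and excess at most $(N-1)j$. If there are fewer, the total excess is at most $(N-1)((n-i)m+1)$. In both cases (\ref{F}) holds.

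As no spike is rejected, $]v_{i-1};v_i]$ contains exactly $L(v_i)$ spikes. Thus $F_{i-1}-F_i=L(v_{i-1})-NL(v_i)$. Also $F_n=L(v_n)$. Therefore
$$
K=\sum_{i=1}^nN^{i-1}(F_{i-1}-F_i)+N^nF_n
=F_0+\sum_{i=1}^n(N^i-N^{i-1})F_i .
$$
The coefficients on the right are positive, and substitution of (\ref{F}) gives $K\le Q(n,j)$.
\end{proof}

We will use the following remark twice. If the line is never full during an interval of length $\Delta$, then fewer than $K$ spikes are fired in it. By Lemma \ref{count} the interval then has at most $C$ inputs. Hence, from any state,
\begin{equation}\label{fill}
\PP\{\text{the line is full at some moment of the next period }\Delta\}=1-o(1).
\end{equation}

Let a burst start at $0$ and end at $t$, and suppose that the line gets full in $]0;\Delta]$. We claim that $t\ge T_K$ and that $]t-T_K;t]$ has at most $C_0$ inputs, where $C_0$ is a constant. If $K\le Q(1,0)$, then $T_K=\Delta$, the interval has no spikes, and Lemma \ref{count} applies. Otherwise take $v$ just before the line ceases to be full for the last time in the burst. Lemma \ref{drain} gives $t-v>T_K$. Any subinterval of $]v;t]$ of length $\Delta$ has at most $K$ spikes, and Lemma \ref{count} applies again.

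If in addition $t\le H$, then one of the intervals $]i/\lambda;(i-1)/\lambda+T_K]$, $0\le i\le\lambda H$, has at most $C_0$ inputs. The probability of this is at most $C(\lambda H+1)\mu^{C_0}e^{-\lambda T_K}$. It tends to zero for $H=\Delta\mu^{-C_0-2}e^{\lambda T_K}$. So $D\ge H/2$ for large $\lambda$, and by (\ref{BD})
\begin{equation}\label{lower}
\ln B\ge\lambda T_K-C\ln\mu .
\end{equation}

\subsection{Diffusion of impulses in the line}\label{s-move}

Here and in Sec.~\ref{s-end} time is measured in units of $1/\lambda$. The input has intensity 1, the delay is $\mu$ and the memory is $\lambda\tau$.

A \emph{checkpoint} is a moment when an impulse enters the line and makes it full. At a checkpoint the BN is empty. Let $a_1<\dots<a_K$ be the entry moments of the impulses then in the line. The state is determined by the \emph{shape} $y=(a_i-a_1)_{i\le K}$. The \emph{gaps} of $y$ are $y_2-y_1,\dots,y_K-y_{K-1},\mu-y_K$, and the smallest gap is its \emph{spacing}. Shapes are compared in the maximum norm. We fix a constant $w_0\ge1$, large enough for Lemma \ref{block} below, and then take $\mu$ large.

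\begin{lemma}\label{separate}
From any state, with probability at least $c$, a checkpoint with spacing at least $w_0$ occurs within time $(2K+2)\mu$.
\end{lemma}

\begin{proof}
The \emph{phase} of an impulse in the line is its entry moment modulo $\mu$. Call a moment $s$ forbidden if, just before $s$, the line holds an impulse whose phase is closer than $w_0$ to $s$ modulo $\mu$. During the time considered at most $K(2K+3)$ impulses visit the line, and each forbids time at most $2w_0$. The indicator that no input has yet come at a forbidden moment, multiplied by the exponential of the forbidden time elapsed, is a bounded martingale with mean 1. So, with probability at least $e^{-2w_0K(2K+3)}$, no input comes at a forbidden moment. Assume this event.

A spike triggered by a line impulse inherits its phase. Hence the set of phases changes only by losing a point, or by gaining a point at distance at least $w_0$ from all the others. Call a phase crowded if another one is closer than $w_0$. The number of crowded phases cannot grow.

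If this number is positive, take two neighbouring phases closer than $w_0$. If both survived the next $2\mu$, their impulses would be received one after the other, with nothing in between, and both would trigger the BN. This is impossible for $N\ge2$. So no crowded phases remain after time $2K\mu$.

By (\ref{fill}), outside an event of probability $o(1)$, the line is full at some moment of $](2K+1)\mu;(2K+2)\mu]$. The entry of its youngest impulse is the required checkpoint.
\end{proof}

\begin{lemma}\label{block}
There is $p>0$ with the following property. Let $w\ge w_0$, let the shapes $y,y'$ have spacings at least $7w/8$, and let $|y-y'|\le w/8$. Then, from a checkpoint with shape $y$, a checkpoint with shape within $w/32$ of $y'$ is reached within time $C\mu^3$ with probability at least $p$.
\end{lemma}

\begin{proof}
Consider first any checkpoint with spacing at least $w/2$. Let $\ell\ge w/2$ be the time until the next exit from the line. Let $\eta\ge0$ be the time from that exit to the next entry.

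Outside an event of probability $Ce^{-c\mu}$, each interval of length $\lambda\tau$ within the next $2\mu$ has at least $N$ inputs, and nothing is forgotten. Then, just before the exit, $V$ is the residue modulo $N$ of a Poisson variable with mean $\ell$. The nontrivial Fourier coefficients of this residue have moduli $e^{-\ell(1-\cos(2\pi k/N))}$, so it is uniform up to an error $Ce^{-cw}$. After the exit the BN needs $N-1-V$ more impulses. Outside an event of probability $Ce^{-cw}$ the input supplies them in time less than $w/2$, before any other exit. The entry which follows is again a checkpoint.

Thus the law of $\eta$ is within $Ce^{-cw}$, in total variation, of a fixed law $\nu$. This is the law of a sum of $J$ independent unit exponential variables, with $J$ uniform on $\{0,\dots,N-1\}$. It has mean $\bar\eta=(N-1)/2$ and finite positive variance.

Put $r=\lceil w^2\rceil$ and $d=y'-y$. For a sequence $\eta_1,\dots,\eta_{Kr}$ define
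$$
\sigma_i(l)=\sum_{k=0}^{l-1}(\eta_{i+kK}-\bar\eta),
$$
and consider the condition
\begin{equation}\label{tube}
|\sigma_i(l)-l\,d_i/r|\le w/64,\qquad 1\le i\le K,\quad 0\le l\le r .
\end{equation}
For independent terms with law $\nu$, condition (\ref{tube}) has probability at least some $2p>0$, for all large $w$ and all $|d|\le w/8$. This follows from Donsker's theorem, since Brownian motion follows a line of bounded slope with probability bounded from below.

If the actual successive values of $\eta$ satisfy (\ref{tube}), the shape after $lK$ entries is $(y_i+\sigma_i(l)-\sigma_1(l))_{i\le K}$. Its coordinates and gaps differ by at most $w/32$ from those of $y+l\,d/r$, whose spacing is at least $7w/8$. Also (\ref{tube}) implies that each $\eta$ is at most $\bar\eta+w/32+w/(8r)\le w/16$. So all intermediate checkpoints have spacing above $w/2$, and the final shape is within $w/32$ of $y'$.

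Now couple the actual sequence with an independent one, term by term. As long as they agree and the spacing is at least $w/2$, the next terms can be made to agree with probability at least $1-Ce^{-cw}$. Hence the actual sequence satisfies (\ref{tube}) with probability at least $2p-CKre^{-cw}$, which exceeds $p$ if $w_0$ is large. The time used is at most $2\mu(r+1)\le C\mu^3$.
\end{proof}

\begin{lemma}\label{reach}
Let the shape $y^*$ have spacing $w^*\ge w_0$. From any state, a checkpoint with shape within $w^*/16$ of $y^*$ is reached within time $C\mu^3\ln\mu$ with probability at least $\mu^{-C}$.
\end{lemma}

\begin{proof}
Let $y^0$ be the shape given by Lemma \ref{separate}, and $\bar y$ the shape with all gaps equal to $\mu/K$. For $y=y^0$ or $y^*$, and $0\le s\le1$, the shape $(1-s)y+s\bar y$ has spacing at least $\max(w_0,s\mu/K)$. Also $|y-\bar y|\le\mu$. Move along these two segments from $y^0$ through $\bar y$ to $y^*$, changing $s$ by $\frac1{16}\max(w_0/\mu,s/K)$ at each step, or by less at the end of a segment. This gives shapes $y^0,\dots,y^I=y^*$ with spacings $u_k\ge w_0$, such that
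$$
|y^{k+1}-y^k|\le u_k/16,\qquad I\le C\ln\mu .
$$
In particular, $u_{k+1}\ge7u_k/8$. If the actual shape is within $u_k/16$ of $y^k$, apply Lemma \ref{block} with $w=u_k$. With probability at least $p$ the shape comes within $u_k/32\le u_{k+1}/16$ of $y^{k+1}$. All steps succeed with probability at least $cp^I\ge\mu^{-C}$.
\end{proof}

\subsection{Fastest ending of a burst}\label{s-end}

Let $(n,j)$ give the minimum in (\ref{TK}), and write $Q=Q(n,j)\ge K$. We first describe a schedule of impulses, and then make the system follow it.

Divide time into rounds of length $\mu$. In each round place \emph{sites} $i=0,\dots,m$. Site $i$ starts at time $i(\lambda\tau+Qw_0)$ from the beginning of the round and consists of $Q$ adjacent \emph{cells} of length $w_0$. Since $m\tau<\Delta$, the sites lie within the first $(1-\varepsilon)\mu$ of the round, for a fixed $\varepsilon>0$ and large $\mu$. Define
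$$
g_{n+1,i}=(N-1)\mathbf 1_{i\le j},\qquad
g_{k,i}=Ng_{k+1,i}+(N-1)\mathbf 1_{i<m},\quad k=n,\dots,1 .
$$
Then $\sum_ig_{1,i}=Q$ and $g_{1,0}\ge2$. In round 1 mark the first $g_{1,i}$ cells of site $i$. In round $k+1$ mark, at each site, every $N$-th of the cells marked in round $k$. Site $i$ then has $g_{k,i}$ marked cells in round $k$.

Suppose that the BN starts empty and receives one impulse in each marked cell and no others. Impulses left over at a site $i<m$ are forgotten before the next site. In rounds $1,\dots,n$ nothing is left over at site $m$. So the BN enters each site empty. In round $k\le n$ it fires exactly in the cells which are marked in round $k+1$, and in round $n+1$ it does not fire. Its last spike is at site $j$ of round $n$. The burst has therefore ended by the end of site $j$ in round $n+1$, that is, by time
$$
H^*=n\mu+j\lambda\tau+(j+1)Qw_0=\lambda T_K+O(1).
$$

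Let $y^*$ be the shape formed by the centres of the first $K$ marked cells of round 1. For $K\ge2$ its spacing is $w_0$, and for $K=1$ there is only one shape. Reach the checkpoint given by Lemma \ref{reach}, and start round 1 at time $w_0/2$ before the next exit. The $K$ line impulses are then due in $K$ different marked cells. The round starts at least $\varepsilon\mu/2$ after the checkpoint. As in the proof of Lemma \ref{block}, the BN is empty at that moment with probability at least $1/(2N)$. The line, being full, accepts nothing meanwhile.

Require that, up to time $H^*$, there is one input in each marked cell in which no line impulse is due, and there are no other inputs. Whether a line impulse is due in a cell is known when the cell begins. As $w_0\ge1$, the requirement has probability at least $e^{-H^*}$. By induction over the cells, line impulses come only in marked cells, at most one in each. So the BN follows the schedule, whichever spikes are rejected.

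Consequently, from any state the burst ends within time $\mu^4$ with probability at least $\mu^{-C}e^{-\lambda T_K}$. Repeating the attempt and using (\ref{BD}), we get $\ln B\le\lambda T_K+C\ln\mu$. Together with (\ref{lower}) this proves Theorem \ref{th1}.

\subsection{ISI distribution for the unlimited line}\label{s-exact}

Return to the original time units. Let $K=\infty$ and $\Delta\le\tau$. An impulse can be forgotten only later than $\tau$ after the preceding spike, when the burst is over. So the bursts, and the ISI distribution on $]0;\Delta]$, are the same as for $\tau=\infty$. We construct the stationary regime for $\tau=\infty$ explicitly.

Let $X(t)$, $t\in\mathbb R$, be the right-continuous counting function of a Poisson stream on the whole axis. Take $X(0)$ uniform on $\{0,\dots,N-2\}$ and independent of the stream. Put
\begin{equation}\label{Z}
Z(t)=\sum_{k\ge0}N^{-k-1}X(t-k\Delta),\qquad Y(t)=\lfloor Z(t)\rfloor .
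\end{equation}
Since $NZ(t)=X(t)+Z(t-\Delta)$ and $X(t)$ is an integer,
\begin{equation}\label{rec}
Y(t)=\left\lfloor\frac{X(t)+Y(t-\Delta)}{N}\right\rfloor .
\end{equation}
This is the rule that every $N$-th impulse, external or returned, produces a spike. It has the same form as the rule for carries in base $N$ addition \cite{Holte}. We call the jumps of $Y$ spikes.

Adding $N-1$ to $X$ does not change the spikes. For every $t$, the residue of $X(t)$ modulo $N-1$ is uniform and independent of the stream. Hence the spike train is stationary. As $|Y-Z|\le1$, its intensity is $\lambda/(N-1)$.

Fix $t$. The process $Z(t)-Z(t-s)$, $0\le s\le\Delta$, is distributed as $S_s$ in (\ref{S}), and we use that notation for it. Then
\begin{equation}\label{ZS}
(N-1)Z(t)=X(t)-S .
\end{equation}

Say that a spike at $t$ has \emph{generation} $k\ge0$ if there is an input at $t-k\Delta$ and an integer lies strictly between $Z(t-)$ and $Z(t)$. Almost surely no two inputs are a multiple of $\Delta$ apart, so a spike has at most one generation. By the Mecke formula \cite[Theorem 4.1]{LP}, a Poisson stream seen from one of its points is the same stream with that point added. So the intensity of spikes of generation $k$ with a given property is $\lambda$ times the probability that adding an input at $t-k\Delta$ produces such a spike at $t$. A possible integer shift of $X$ is absorbed by its uniform residue.

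Denote by $\tilde Z$ the function $Z$ after this addition. From (\ref{Z}) and (\ref{ZS}),
$$
\tilde Z(t-)=\frac{X(t)-S+1-N^{-k}}{N-1},\qquad
\tilde Z(t)=\frac{X(t)-S+1-N^{-k-1}}{N-1}.
$$
An integer lies strictly between these values if and only if
$$
k=\kappa\quad\text{and}\quad X(t)\equiv\lfloor S\rfloor\pmod{N-1},
$$
with $\kappa$ from (\ref{kappa}). The congruence has probability $1/(N-1)$ and is independent of the stream. Summation over $k$ leads to two conclusions.

First, spikes which have a generation already have intensity $\lambda/(N-1)$, so almost surely there are no other spikes. In particular, an input never coincides with a returning spike. By (\ref{rec}), for $t\ge0$ we have a trajectory of the model with $\tau=\infty$, whose initial state is independent of the future input. By Lemma \ref{apriori} and the ergodic theorem, the stationary probability of a set of ISI values equals the fraction of the intensity due to spikes whose preceding ISI lies in that set.

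Second, that fraction can be calculated by taking an unconditioned Poisson stream and adding one input at $t-\kappa\Delta$.

Let $z$ be the integer crossed at $t$. Then $\tilde Z(t-)=z-h$, and $\tilde Z(t-s)=z-h-S_s$ for $0<s\le\Delta$. There is no spike in $]t-s;t[$ exactly when $\tilde Z(t-s)\ge z-1$. This gives (\ref{ext}).

By (\ref{kappa}), $0<h<N^{-\kappa-1}<1-\langle S\rangle$. So $S+h\le1$ is equivalent to $S<1$, and this is the condition for $\ISI\ge\Delta$. Under it, the ISI equals $\Delta$ exactly when the spike is triggered from the line, that is, when $\kappa\ge1$, or $S>1-1/N$. With (\ref{tail}) this gives (\ref{exB}) and (\ref{exd}).

Finally, let $N=2$. At the end of a burst the BN holds one impulse, which has just come from the line. Without feedback the mean ISI is $\lambda^{-1}(2+1/(e^{\lambda\tau}-1))$, see \cite[Eq.~(2)]{V08}, and $1/\lambda$ of it is spent waiting for the first impulse. So the mean pause between bursts exceeds its value at $\tau=\infty$ by $\lambda^{-1}/(e^{\lambda\tau}-1)$. There is one pause per $B$ spikes, and the mean ISI at $\tau=\infty$ is $1/\lambda$. This gives (\ref{exW}), and Theorem \ref{th2} is proved.

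\subsection{Unlimited line at high input intensity}\label{s-asym}

Consider first arbitrary $\tau$. The upper bound for $\ln B$ is given by Lemma \ref{apriori}. If $]u;u+\Delta]$ has $\xi$ inputs, Lemma \ref{count} gives $L(u)+\xi\le NL(u+\Delta)+(N-1)(m+1)$, that is,
$$
L(u+\Delta)+m+1\ge\frac{L(u)+m+1+\xi}{N}.
$$
Start a burst at $0$ and put $n=\lfloor\log_N\mu\rfloor$. For $t\ge n\Delta$, iteration gives $L(t)+m+1\ge\sum_{j=1}^nN^{-j}\xi_j$, where the $\xi_j$ are independent Poisson variables with mean $\mu$. By the exponential Chebyshev inequality with parameter $\mu$,
$$
\PP\{L(t)=0\}\le\exp\Big((m+1)\mu-\mu\sum_{j=1}^n\big(1-e^{-\mu N^{-j}}\big)\Big)
\le e^{-(n-m-2)\mu}.
$$
After the burst ends, the line stays empty for time $1/\lambda$ with probability at least $1/e$. Integration over $t$ shows that the burst ends in $[n\Delta;H]$ with probability at most $e(\lambda H+1)e^{-(n-m-2)\mu}$. If it ends before $n\Delta$, then by Lemma \ref{count} one of $2n$ fixed intervals of length $\Delta/2$ has at most $C$ inputs, which has probability $o(1)$. Take $H=\Delta e^{(n-m-3)\mu}$. Then $D\ge H/2$ for large $\mu$, and the first statement of Theorem \ref{th3} follows.

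Consider now $\Delta\le\tau$. A shift of the summation index gives $\Psi(N\theta)=\Psi(\theta)+1$. Hence $\theta(N\mu)=N\theta(\mu)$, and $\theta/\mu$, $\Phi$, $\beta$ are smooth functions of $\log_N\mu$ with period 1. In particular, $\theta/\mu$ and $\beta$ lie between positive constants.

Put $x=1-1/N$. From (\ref{Phi}),
$$
\mu\,\frac{d\Phi}{d\mu}=\frac{x\theta}{\mu}-\frac1{\ln N}=\theta\Psi'(\theta)-\frac1{\ln N}.
$$
As a periodic function of $\log_N\theta$, the product $\theta\Psi'(\theta)$ has Fourier coefficients $\Gamma(1-2\pi ik/\ln N)/\ln N$, $k\in\mathbb Z$. None of them vanishes, so $\Phi$ is not constant. Oscillations of such sums are classical \cite{dB,FGD}.

We evaluate (\ref{exB}) by the standard method of exponential tilting. Let $\psi$ be the first sum in $\Psi$, so that $\EE e^{-\theta S}=e^{-\mu\psi(\theta)}$. The difference $\Psi-\psi$ and its first two derivatives are $O(e^{-\theta})$. Denote by $\EE^*$ the expectation with weight $e^{-\theta S+\mu\psi(\theta)}$. Then
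\begin{equation}\label{tilt}
1/B=e^{x\theta-\mu\psi(\theta)}\,\EE^*f(G),\qquad
G=\theta(x-S),\quad f(y)=e^{-y}\mathbf 1_{y>0}.
\end{equation}
Under this weight the $\Pi_j(\Delta)$ are independent Poisson variables with means $\mu e^{-z_j}$, where $z_j=\theta N^{-j}$. So $G$ has mean $o(1)$ and variance $\beta\mu+o(1)$. The sum $\sum_jz_j^3e^{-z_j}$ is bounded. Therefore the characteristic function $\chi$ of $G$ satisfies $\chi(u/\sqrt{\beta\mu})\to e^{-u^2/2}$ for every $u$. For large $\mu$ and all real $u$ we also have
$$
|\chi(u)|=\exp\Big(-\mu\sum_{j\ge1}e^{-z_j}(1-\cos uz_j)\Big)\le e^{-c\mu\min(u^2,1)} .
$$
To see this, keep only the term with $b/N<z_j\le b$, where $b=\min(1,1/|u|)$.

Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion and dominated convergence give
$$
\sqrt{2\pi\beta\mu}\;\EE^*g(G)\to\int g(y)\,dy .
$$
For every $\varepsilon>0$ there are two such functions with $g_-\le f\le g_+$ and $\int(g_+-g_-)\,dy<\varepsilon$, see \cite{GV}. Hence $\sqrt{2\pi\beta\mu}\,\EE^*f(G)\to1$. Substitution into (\ref{tilt}) gives (\ref{asym}), and Theorem \ref{th3} is proved.

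\section{Examples and checks}

The table shows the largest capacity for which $T_K$ takes a given value, as calculated from (\ref{Q}).
\begin{center}
\begin{tabular}{l|ccccc}
$T_K$ & $\Delta$ & $\Delta+\tau$ & $2\Delta$ & $2\Delta+\tau$ & $3\Delta$\\ \hline
$N=2$, \ $\Delta<\tau$ & 2 & -- & 4 & -- & 8\\
$N=2$, \ $\tau<\Delta\le2\tau$ & 3 & 5 & 7 & 11 & 15\\
$N=4$, \ $\Delta<\tau$ & 12 & -- & 48 & -- & 192\\
$N=4$, \ $\tau<\Delta\le2\tau$ & 15 & 27 & 63 & 111 & 255
\end{tabular}
\end{center}
For $N=2$, $K=1$ and $\Delta<\tau$, the distribution in \cite{V08} gives $B=e^{\lambda\Delta}$, in agreement with $T_1=\Delta$.

Theorem \ref{th2} can be checked against the mean ISI. Take $N=2$, $\tau=\infty$ and small $\mu$. Eq.~(\ref{exB}) gives $1/B=1-\mu+\mu^3/6+O(\mu^4)$. Eq.~(\ref{ext}) gives $\PP\{\ISI\ge t\}=1-(\lambda t)^2/2+O(\mu^3)$ for $t\le\Delta$. A long ISI exceeds $\Delta$ by $1/\lambda$ on average, so
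$$
\lambda W=\lambda\int_0^\Delta\PP\{\ISI\ge t\}\,dt+\frac1B=1+O(\mu^4),
$$
as required by $W=1/\lambda$.

\section{Conclusions and discussion}

We have found how the burst size of a BN with excitatory delayed feedback grows with the input intensity, for any capacity of the line. For finite $K$ the exponent $T_K$ is the shortest pause in the input during which a full line can run dry and the burst can end. The line loses a factor of about $N$ per delay, which is why the capacity must grow geometrically to gain further delays. If $\Delta>\tau$, the BN can also dispose of impulses by forgetting them, and steps of height $\tau$ appear. Without feedback, Lemma \ref{count} gives $\ln\PP\{\ISI>\Delta\}=-\mu+O(\ln\mu)$. Thus a line with $K\le Q(1,0)=(N-1)(N+m)$ places does not change the exponent at all.

An unlimited line holds a number of impulses of order $\mu$. About $\log_N\mu$ delays are needed to empty it, which explains the leading term in Theorem \ref{th3}. For $\Delta\le\tau$ a trace of the staircase remains in the periodic function $\Phi$. The output intensity changes as well. For $N=2$ and $\Delta<\tau$ it is $\lambda/2+1/(2\Delta)+o(1)$ with one place in the line \cite{V08}. With an unlimited line, by (\ref{exW}) and (\ref{asym}), it differs from $\lambda$ by an amount which vanishes faster than any exponential.

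We have not determined the polynomially bounded prefactor in Theorem \ref{th1}, or the term of order $\mu$ in Theorem \ref{th3} when $\Delta>\tau$.

\begin{thebibliography}{99}

\bibitem{V08} A.~K.~Vidybida, Output stream of binding neuron with delayed feedback, in: Proc. 14th International Congress of Cybernetics and Systems of WOSC, Wroc{\l}aw, 2008, 292--302; arXiv:1412.2622.

\bibitem{VK09} A.~K.~Vidybida, K.~G.~Kravchuk, Output stream of binding neuron with delayed feedback, Eur. Phys. J. B 72 (2009) 279--287.

\bibitem{SV} O.~Shchur, A.~Vidybida, First passage time distribution for spiking neuron with delayed excitatory feedback, arXiv:1811.05403.

\bibitem{V15} A.~K.~Vidybida, Activity of any neuron with delayed feedback stimulated with Poisson stream is non-Markov, arXiv:1503.03312.

\bibitem{Foss} J.~Foss, A.~Longtin, B.~Mensour, J.~Milton, Multistability and delayed recurrent loops, Phys. Rev. Lett. 76 (1996) 708--711.

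\bibitem{ZP} C.~Zheng, A.~Pikovsky, Delay-induced stochastic bursting in excitable noisy systems, arXiv:1807.01988.

\bibitem{Sato} K.~Sato, L\'evy Processes and Infinitely Divisible Distributions, Cambridge University Press, 1999.

\bibitem{Holte} J.~M.~Holte, Carries, combinatorics, and an amazing matrix, Amer. Math. Monthly 104 (1997) 138--149.

\bibitem{LP} G.~Last, M.~Penrose, Lectures on the Poisson Process, Cambridge University Press, 2017.

\bibitem{dB} N.~G.~de~Bruijn, On Mahler's partition problem, Indag. Math. 10 (1948) 210--220.

\bibitem{FGD} P.~Flajolet, X.~Gourdon, P.~Dumas, Mellin transforms and asymptotics: harmonic sums, Theoret. Comput. Sci. 144 (1995) 3--58.

\bibitem{GV} S.~W.~Graham, J.~D.~Vaaler, A class of extremal functions for the Fourier transform, Trans. Amer. Math. Soc. 265 (1981) 283--302.

\end{thebibliography}

\end{document}
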